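# Exponential Costs Are Necessary for Low Price of Anarchy in Shift-Invariant Bottleneck Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study atomic routing games whose social cost is the largest edge congestion. Kannan and Busch proved that the pure price of anarchy is poly-log when each player pays $\sum_e 2^{C_e}$ along its path. We prove a converse. Let strategy sets be arbitrary sets of paths, and let all players evaluate a path by one fixed monotone function, not necessarily additive, of the multiset of its congestions. Suppose that adding one unit to every congestion does not change their preferences. Then the pure price of anarchy is poly-log in the game size *if and only if* the function ranks paths like $\sum_e b^{C_e}$, for a fixed $b>1$, up to a poly-log factor. The proof rests on a duality theorem that holds without the invariance assumption.

There are three further results. If players minimize their expected bottleneck under i.i.d. integrable edge noise $\xi$, the pure price of anarchy is poly-log exactly when $\Pr[\xi>t]=e^{-\lambda t+O(\log t)}$ for some $\lambda>0$. No fixed homogeneous cost, such as a family of symmetric norms, has poly-log pure price of anarchy. Finally, every cost that rises by one when all congestions do has polynomial price of anarchy for mixed equilibria.

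## 1 Introduction

In many communication networks each packet is routed by a selfish player, while the performance of the network depends on its most loaded edge. *Bottleneck routing games* model this situation. Each player selects one path, the congestion $C_e$ counts the selected paths through edge $e$, and the social cost is $C=\max_e C_e$. The *price of anarchy* ($PoA$) is the worst ratio between $C$ in a Nash equilibrium and the optimal congestion $C^*$.

The most natural player cost is the largest congestion on the player's own path. With this cost the price of anarchy can be linear in the size of the network [2,3]. Kannan and Busch [1] replaced it by $\sum_{e\in p}2^{C_e}$, or by
$$C'_p=\log_2\sum_{e\in p}2^{C_e},$$
which has the same pure equilibria, and obtained a poly-log bound. They closed by asking how other costs, in particular polynomial ones, affect the price of anarchy.

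Since $C'_p$ is within an additive logarithm of the bottleneck, one might expect any reasonable smoothing of the maximum to work. Candidates include other norms, a penalty for path length, and the expected bottleneck under random background traffic. Such costs are generally not sums over edges, so the usual potential arguments do not apply to them. We ask which player costs, additive or not, give a low price of anarchy.

### 1.1 Contributions

A *cost rule* is a monotone function of the multiset of congestions on a path. The same rule is used by all players in all games. A game has *size* at most $n$ if it has at most $n$ edges and at most $n$ players. Strategy sets are arbitrary sets of paths, as in [1], and parallel edges are allowed. Equilibria are pure unless stated otherwise.

**Arbitrary rules (Theorem 1).** For every rule, the price of anarchy is determined by the best *additive* certificate for it, up to a constant factor and a polynomial change in $n$.

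**Shift-invariant rules (Theorems 2 and 3).** Our main result concerns rules whose preferences do not change when every congestion increases by one. Such a rule has poly-log price of anarchy if and only if it agrees with one fixed exponential rule up to a poly-log factor. It guarantees $C=O(C^*+\log n)$ if and only if the factor is constant.

**Random background traffic (Theorem 4).** Suppose that players minimize $\mathbb E\max_{e\in p}(C_e+\xi_e)$, where the $\xi_e$ are i.i.d. and integrable. The price of anarchy is poly-log if and only if $\Pr[\xi>t]=e^{-\lambda t+O(\log t)}$ for some $\lambda>0$. Some examples follow.

| Noise | Worst equilibria |
|---|---|
| geometric (M/M/1 queue length), exponential, Gumbel | $C=O(C^*+\log n)$ |
| gamma, negative binomial | $PoA$ is poly-log |
| Poisson | $PoA$ is not poly-log |
| bounded, Gaussian, Pareto with finite mean | $PoA=n^{\Omega(1)}$ |

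**Homogeneous rules (Theorem 5).** Every rule that scales linearly with the congestions has $PoA\ge n^{c/\ln\ln n}$ for infinitely many $n$. This is tight up to the constant $c$. It covers polynomial costs written as $\ell_p$ norms, even when the degree $p$ depends on the length of the path.

**Mixed equilibria (Theorem 6).** Every rule that increases by exactly one when all congestions do has mixed price of anarchy $n^{\Omega(1)}$. This includes $C'_p$, although $\sum_e2^{C_e}$ has mixed price of anarchy $O(\log n)$.

### 1.2 Related Work

Bottleneck games were studied by Banner and Orda [2] and by Busch and Magdon-Ismail [3]. For exponential costs, the bound of [1] was followed by a logarithmic one [4]. Kannan, Busch and Vasilakos [5] proved the tight bound $\Theta(m^{1/(d+1)})$ for sums of $d$-th powers on $m$ resources. Each of these papers analyzes a particular form of cost. Our upper bound for exponential rules is the standard potential argument, which goes back to online routing [6]. Our contribution is the converse.

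Linear programming duality and tight smoothness bounds are established tools for congestion games with additive costs and a sum objective [7,8,9,10]. Theorem 1 follows that approach. Here the player cost need not be additive, the objective is a maximum, and the dual solution must be realized by a network of polynomial size.

Several known characterizations concern the *existence* of pure equilibria. Kukushkin [11] shows, under regularity assumptions, that existence forces additive aggregation along a strategy. Harks and Klimm [12] single out affine and exponential resource costs in weighted games. Chen, Roughgarden and Valiant [13] characterize cost-sharing protocols. In our work additivity and exponential growth are both forced by *efficiency*. Uncertainty in routing has been studied for additive costs, for example in [14,15].

We use three classical ideas from outside routing. Nagumo [16] showed that translation-invariant quasi-arithmetic means are arithmetic or exponential. Approximately additive functions are close to additive ones, by Hyers [17] and, on an interval, Skof [18]; we prove the version that we need. The expected maximum under Gumbel noise is a log-sum-exp, a fact familiar from discrete choice theory [19].

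## 2 Definitions

### 2.1 Path Routings

Let $G=(V,E)$ be a directed multigraph. Paths are simple and nonempty. A *routing* $\mathbf p=[p_1,\dots,p_N]$ assigns a path to each of $N$ players. We write $C_e$ for the number of these paths that use $e$, and $C=\max_eC_e$.

All multisets are finite and nonempty. A *profile* is a multiset of positive integers, and the profile of player $i$ is $A_i=\{C_e:e\in p_i\}$. For a multiset $A$ we use the following notation.

- $|A|$ is its number of entries.
- Its *size* is $\max(|A|,\max A)$, and its *spread* is $\max A-\min A$.
- $A+s$ is obtained by adding $s$ to every entry.
- For a function $f$ on integers, $f(A)=\sum_{x\in A}f(x)$.

We write $0^r$ and $1^r$ for the multisets of $r$ zeros and $r$ ones.

### 2.2 Routing Games

A *cost rule* is a real function $g$ on profiles that does not decrease when an entry is raised. In a game, each player has a nonempty set of paths from its source to its destination, and player $i$ pays $g(A_i)$. A *Nash-routing* is a routing in which no player can lower its cost by changing its own path.

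We fix an optimal routing $[p_1^*,\dots,p_N^*]$, with congestion $C^*$. Let $PoA_g(n)$ be the largest value of $C/C^*$ over all Nash-routings of games of size at most $n$. *Poly-log* means $O(\log^cn)$ for some constant $c$. Constants may depend on $g$ unless they are called absolute.

**Definition 1.** A rule $g$ is

- *shift-invariant* if $g(A)\le g(B)\iff g(A+1)\le g(B+1)$;
- *congestion-valued* if $g(A+1)=g(A)+1$, with the normalization $g(\{1\})=1$;
- *homogeneous* if it extends to a positive monotone function on multisets of positive reals with $g(tA)=tg(A)$ for $t>0$, with the normalization $g(\{1\})=1$.

Congestion-valued rules, such as the maximum and $C'_p$, are shift-invariant.

**Definition 2.** Let $A$ be a profile and $B$ a multiset of nonnegative integers. The pair $(A,B)$ is *stable* if $g(A)\le g(B+1)$. Its size is the larger of the sizes of $A$ and $B$.

For a routing $\mathbf p$, put $B_i=\{C_e:e\in p_i^*\}$, with congestions measured in $\mathbf p$. A move to $p_i^*$ raises each of these by at most one. So in a Nash-routing every pair $(A_i,B_i)$ is stable.

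We also use a version of the example that ends [1]. In the *$(k,L)$-fan*, each of $k$ players chooses between a common single edge and a private path of $L$ edges. The fan has size $kL+1$ and $C^*=1$. Placing everyone on the common edge is a Nash-routing exactly when $g(\{k\})\le g(1^L)$.

## 3 Exponential Rules and their Stability

For $\lambda>0$ let
$$\Phi_\lambda(A)=\sum_{x\in A}e^{\lambda x},\qquad S_\lambda(A)=\frac1\lambda\ln\Phi_\lambda(A).$$
The usual comparison between $\ell_p$ norms gives
$$|S_\lambda(A)-S_\mu(A)|\le\Big|\frac1\lambda-\frac1\mu\Big|\ln|A|.\tag{1}$$

**Definition 3.** A rule $g$ is *$\kappa(n)$-exponential* if there is one $\lambda>0$ such that, for all $n$ and all profiles $A,B$ of size at most $n$,
$$g(A)\le g(B)\ \Longrightarrow\ \Phi_\lambda(A)\le\kappa(n)\,\Phi_\lambda(B).$$

**Lemma 1.** *If a possibly random routing satisfies $\mathbb E\Phi_\lambda(A_i)\le\kappa\,\mathbb E\Phi_\lambda(B_i)$ for every $i$, then $\mathbb EC\le\kappa C^*+\lambda^{-1}\ln|E|$.*

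*Proof.* Let $X=e^{\lambda C_e}$ for a uniformly random edge $e$. Summing over the players gives $\mathbb E[X\ln X]\le\lambda\kappa C^*\,\mathbb EX$. Since $x\ln x$ is convex, $\ln\mathbb EX\le\lambda\kappa C^*$. Finally, $\lambda\,\mathbb EC\le\ln\mathbb Ee^{\lambda C}\le\ln(|E|\,\mathbb EX)$. ∎

In particular, every pure or mixed equilibrium for the cost $\sum_e2^{C_e}$ has $\mathbb EC\le2C^*+\log_2|E|$.

**Lemma 2.** *Consider a game of size at most $n$.*

*(a) If $g$ is $\kappa(n)$-exponential, every Nash-routing has $C\le e^\lambda\kappa(n)C^*+\lambda^{-1}\ln|E|$.*

*(b) Suppose $|g-S_\lambda|\le\delta$ on profiles of size at most $n$. Every routing in which no player can gain more than $\alpha$ has $C\le e^{\lambda(1+\alpha+2\delta)}C^*+\lambda^{-1}\ln|E|$. Such a routing exists for $\alpha=2\delta$.*

*Proof.* After a move to $p_i^*$, player $i$ has a profile of size at most $n$ on which $\Phi_\lambda$ is at most $e^\lambda\Phi_\lambda(B_i)$. Both bounds now follow from Lemma 1.

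Removing player $i$ lowers $\sum_ee^{\lambda C_e}$ by $(1-e^{-\lambda})\Phi_\lambda(A_i)$. Hence, as in [1], a routing that minimizes this sum is a Nash-routing for $S_\lambda$. In that routing no player can gain more than $2\delta$ under $g$. ∎

A general rule need not admit an exact Nash-routing in every game, which is why we include part (b). All our lower bounds use exact equilibria.

## 4 Price of Anarchy

We now prove the converse of Lemma 2(a) for shift-invariant rules. The main parameters are listed below.

| Param. | Meaning |
|---|---|
| $K$ | congestion of a Nash-routing |
| $f,\ \beta$ | additive certificate and its quality |
| $L$ | size of the profiles on which we identify $g$ |
| $\lambda,\ \kappa$ | rate of the exponential and approximation factor |

### 4.1 Outline of Proof

A player with stable pair $(A,B)$ helps to create edges with congestions $A$. To stay in place, it needs edges with congestions $B$ on its optimal path. If some mixture of pairs creates many more congested edges than it needs, we can assemble the pairs into a bad equilibrium. Otherwise, by duality, congestion levels have prices $f$ at which no stable pair creates much more value than it needs.

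For a shift-invariant rule, the number of low edges that are worth one high edge depends only on the difference between their congestions. This makes $f$ approximately multiplicative, and therefore close to an exponential. The rate of this exponential depends at first on the size of the game. Comparing sizes $L$ and $L^2$ shows that the rates converge.

### 4.2 Price of Anarchy for Arbitrary Rules

**Definition 4.** Let $1\le\beta\le K\le n$, with $K$ and $n$ integers. A *$(K,n,\beta)$-certificate* for $g$ is a nondecreasing function $f:\{0,\dots,K\}\to[0,1]$, with $f(0)=0$ and $f(K)=1$, such that
$$\sum_{x\in A}\frac Kxf(x)\le\beta f(B)+\frac1n\tag{2}$$
for every stable pair with $|A|,|B|\le n$ and all entries at most $K$.

The left side of (2) is at least $f(A)$. The pairs $(\{y+1\},\{y\})$ are stable, so
$$f(y+1)\le\beta f(y)+1/n\quad(0\le y<K),\qquad f(1)\le1/n.\tag{3}$$

**Theorem 1.** *Let $g$ be any cost rule.*

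*(a) If a $(K,n,\beta)$-certificate exists, every Nash-routing with $C=K$ in a game of size at most $n$ satisfies $C\le\beta C^*+1$.*

*(b) If none exists, some game of size at most $96n^8$, with two paths per player, has $C^*\le\lceil K/\beta\rceil$ and a Nash-routing with $C=K$.*

*Thus certificates for all $K\in[\beta,n]$ give $PoA_g(n)\le\beta+1$, while one missing certificate gives $PoA_g(96n^8)\ge\beta/2$.*

*Proof.* (a) Let $F=\sum_ef(C_e)\ge1$. Summing (2) over the pairs $(A_i,B_i)$ gives $KF\le\beta C^*F+1$.

(b) The candidates for $f$ are the convex combinations of the functions $\mathbf 1[x\ge t]$, for $1\le t\le K$. There are finitely many pairs in Definition 4. By the minimax theorem, some distribution $\mu$ on these pairs satisfies
$$\mathbb E_\mu\sum_{x\in A,\ x\ge t}\frac Kx\ >\ \beta\,\mathbb E_\mu B_{\ge t}+\frac1n\qquad(1\le t\le K),\tag{4}$$
where $B_{\ge t}$ counts the entries of $B$ that are at least $t$. By Carathéodory's theorem we may assume that $\mu$ is supported on at most $K+1\le2n$ pairs.

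We first give each player two lists of abstract resources. We then turn the lists into paths.

*Home lists.* Let $Z=2n^5$. For each pair $(A,B)$ in the support, create $z=\lceil Z\mu(A,B)\rceil$ players and associate this pair with them. For each entry $x$ of $A$, split these players into $\lceil z/x\rceil$ groups of $x$, the last one possibly incomplete. Give each group a new resource.

Complete each incomplete group with new *filler* players. A filler uses only that one resource and is associated with the stable pair $(\{x\},\{x\})$. There are at most $2n^2(n-1)$ fillers.

A player's *home list* consists of the resources of its groups. The *load* of a resource is the size of its group. The loads on each home list therefore form the first member of the player's pair.

*Alternative lists.* Each player makes one request of value $y$ for every entry $y$ of the second member of its pair. For $t\ge1$, the number of requests of value at least $t$ is at most
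$$Z\,\mathbb E_\mu B_{\ge t}+2n^2+2n^2(n-1)=Z\,\mathbb E_\mu B_{\ge t}+2n^3.$$
Let $r_t$ be the number of resources of load at least $t$, and let $M=\lceil K/\beta\rceil$. By (4),
$$Mr_t\ge\frac Z\beta\,\mathbb E_\mu\sum_{x\in A,\ x\ge t}\frac Kx>Z\,\mathbb E_\mu B_{\ge t}+\frac Z{\beta n}\ge Z\,\mathbb E_\mu B_{\ge t}+2n^3.$$
In particular $r_K>0$.

Process the positive requests in decreasing order of value. By the last inequality, each can be assigned a resource whose load is at least its value, with no resource assigned more than $M$ times. Give each request of value $0$ a new resource of load $0$. The resources assigned to a player form its *alternative list*, possibly with repetitions.

All lists have length at most $n$. There are at most $6n^5$ players and at most $12n^6$ resources.

*The network.* Take a prime $q$ with $n<q\le2n$, and let $V=\mathbb F_q$. For each resource $r$, color $c\in\{0,1\}$ and ordered pair $u\ne v$, create an edge $(r,c,u,v)$ from $u$ to $v$.

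A list $r_1,\dots,r_\ell$, a color $c$ and an ordered pair $s\ne t$ define a path from $s$ to $t$. With $d=(t-s)/\ell$, its $i$-th edge is
$$(r_i,\ c,\ s+(i-1)d,\ s+id).$$
The path is simple because $\ell<q$.

Replace each abstract player by one player for every triple $(c,s,t)$ with $s\neq t$. Its two strategies are its home list in color $c$ and its alternative list in color $1-c$. These two paths are edge-disjoint.

For fixed $i$ and $\ell$, the map $(s,t)\mapsto(s+(i-1)d,\ s+id)$ is a bijection on ordered pairs of distinct nodes. Hence, when all players use their home paths, each edge has congestion equal to the load of its resource. This routing has $C=K$.

In this routing a player with pair $(A,B)$ pays $g(A)$. By moving it would pay at least $g(B+1)\ge g(A)$. So this is a Nash-routing.

By the same bijection, the alternative paths together have congestion at most $M$. The size of the game is at most $2q^2\cdot12n^6\le96n^8$. ∎

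### 4.3 Price of Anarchy for Shift-Invariant Rules

We state the central lemma for an abstract order, since we will also apply it to homogeneous rules.

**Lemma 3.** *Let $\preceq$ be a total preorder on multisets of integers such that $A\preceq A+1$, and $A\preceq B\iff A+1\preceq B+1$. Let $\beta\ge8$ and $\kappa=\beta^{20}$, and let $L\ge\kappa^2$ and $R\ge10L$ be integers. Let $\phi:\{-R,\dots,0\}\to[0,1]$ be nondecreasing, with $\phi(0)=1$ and $\phi(-R)<L^{-2}$. Suppose that*
$$A\preceq B+1\ \Longrightarrow\ \phi(A)\le\beta\phi(B)+L^{-3}\tag{5}$$
*for all $A,B$ with at most $L^3$ entries each, all in $[-R,0]$. Then there is $\lambda>0$ with the following properties.*

*(i) If $|A|,|B|\le L$, the spread of $A\cup B$ is at most $R$, and $A\preceq B+1$, then $\Phi_\lambda(A)\le\kappa\Phi_\lambda(B)$.*

*(ii) Suppose $\preceq$ is the order induced by a real function $H$ with $H(A+1)=H(A)+1$ and $H(\{0\})=0$. Then $|\lambda H(A)-\ln\Phi_\lambda(A)|\le\ln\kappa$ whenever $|A|$ and the spread of $A$ are at most $L$.*

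*Proof.* Write $\phi_d=\phi(-d)$, and let $W<R$ be the largest $d$ with $\phi_d\ge L^{-2}$. Applying (5) to $\{-W\}$ and $\{-W-1\}$ gives
$$\phi_W\le2\beta L^{-2}<1.$$
So $W\ge1$, and we can define $\lambda>0$ by $e^{-\lambda W}=\phi_W$.

*Step 1: $\phi$ is approximately multiplicative.* Suppose that $A,B$ are in the range of (5) and $\phi(A)>\beta\phi(B)+L^{-3}$. Then $B+1\preceq A$ by totality, and so $B\preceq A+1$. Shifting this relation and applying (5), we get
$$\phi(B-s)\le\beta\phi(A-s)+L^{-3}\tag{6}$$
for every $s\ge0$ that keeps the entries in range.

Fix $d,s\ge0$ with $d+s\le W$. Note that $L^{-3}\le\phi_s/2$.

First let $B=\{0\}$, and let $A$ consist of $r=\lceil2\beta/\phi_d\rceil$ copies of $-d$. Here $r\le3\beta/\phi_d\le L^3$ and $\phi(A)\ge2\beta$. So (6) gives $\phi_s/2\le\beta r\phi_{d+s}$, and hence
$$\phi_d\phi_s\le6\beta^2\phi_{d+s}.$$

Next let $r=\lfloor1/(2\beta\phi_d)\rfloor$. If $r=0$, then $\phi_{d+s}\le\phi_s\le2\beta\phi_d\phi_s$. Otherwise $1/(4\beta\phi_d)\le r\le L^3$. Let $A=\{0\}$, and let $B$ consist of $r$ copies of $-d$. Since $\beta\phi(B)\le1/2$, inequality (6) gives $r\phi_{d+s}\le2\beta\phi_s$. In both cases
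$$\phi_{d+s}\le8\beta^2\phi_d\phi_s.$$

*Step 2: $\phi$ is approximately exponential.* Let $u(d)=\ln\phi_d+\lambda d$ for $0\le d\le W$, and let $\varepsilon=3\ln\beta$. Then $u(W)=0$, and by Step 1,
$$|u(d+s)-u(d)-u(s)|\le\varepsilon\qquad(d+s\le W).$$
Let $U=\max_d|u(d)|$. For $d\le W/2$, taking $s=d$ gives $|u(d)|\le(U+\varepsilon)/2$. For $d>W/2$, taking $s=W-d$ then gives $|u(d)|\le(U+\varepsilon)/2+\varepsilon$. Therefore $U\le3\varepsilon=9\ln\beta$.

For $d>W$ we have $\phi_d<L^{-2}$ and $e^{-\lambda d}\le2\beta L^{-2}$. So for every integer $x\in[-R,0]$,
$$\phi(x)\le\beta^9e^{\lambda x}+L^{-2},\qquad e^{\lambda x}\le\beta^9\phi(x)+2\beta L^{-2}.\tag{7}$$

*Step 3: proof of (i).* Shift $A$ and $B$ together so that their largest entry is $0$. By (5) and (7),
$$\Phi_\lambda(A)\le\beta^{19}\Phi_\lambda(B)+\frac{\beta^{10}}L+\frac{\beta^9}{L^3}+\frac{2\beta}L\le\beta^{19}\Phi_\lambda(B)+\frac12.$$
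At least one of $\Phi_\lambda(A)$ and $\Phi_\lambda(B)$ is at least $1$. Hence $\Phi_\lambda(A)\le2\beta^{19}\Phi_\lambda(B)\le\kappa\Phi_\lambda(B)$.

*Step 4: proof of (ii).* Shift so that $\max A=0$. Then $1\le\Phi_\lambda(A)\le L$. Let $v$ be the least integer with $e^{\lambda v}>\kappa\Phi_\lambda(A)$. Let $w$ be the greatest integer with $\kappa e^{\lambda w}<\Phi_\lambda(A)$.

Since $e^{\lambda R}\ge L^2/(2\beta)\ge L^{1.9}$, we have
$$|v|,|w|\le\frac{1.5\ln L}{\lambda}+1\le0.8R+1\le R-L.$$
So (i) applies, and it excludes both $\{v\}\preceq A+1$ and $A\preceq\{w\}+1$. Thus $w+1<H(A)<v-1$. By the choice of $v$ and $w$, this gives $\Phi_\lambda(A)/\kappa\le e^{\lambda H(A)}\le\kappa\Phi_\lambda(A)$. ∎

**Theorem 2.** *Let $g$ be shift-invariant. Let $\rho\ge1$, $\sigma\ge0$ and $\kappa=(8\rho)^{20}$, and let $L\ge\max(\kappa^2,\sigma^2)$ be an integer. Suppose that $C\le\rho C^*+\sigma$ for every Nash-routing of every game of size at most $L^{25}$. Then there is*
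$$\lambda\ge\frac{\ln L}{2(\rho+\sigma)}$$
*such that $\Phi_\lambda(A)\le\kappa\Phi_\lambda(B)$ for every stable pair of size at most $L$. If $g$ is congestion-valued, then also*
$$|\lambda g(A)-\ln\Phi_\lambda(A)|\le\ln\kappa\tag{8}$$
*for every profile $A$ of size at most $L$.*

*Proof.* Let $n=L^3$ and $\beta=8\rho$. Suppose there were no $(n,n,\beta)$-certificate. Theorem 1 would then give a game of size at most $96L^{24}\le L^{25}$ with $C=n$ and $C^*\le2n/\beta$. The hypothesis would imply $n\le n/4+\sigma$, which is false. So a certificate $f$ exists.

Define $A\preceq B$ if $g(A+s)\le g(B+s)$ for some, and hence every, shift $s$ that makes all entries positive. Put $R=n-1$ and $\phi(x)=f(n+x)$. By (2) and (3), the hypotheses of Lemma 3 hold. Part (i) gives the claim about stable pairs. Part (ii), with $H(A)=g(A+s)-s$, gives (8).

It remains to bound $\lambda$. Let $k=\lfloor\rho+\sigma\rfloor+1\le L$. Since $k>\rho+\sigma$, placing everyone on the common edge of the $(k,L)$-fan is not a Nash-routing. Hence $(1^L,\{k-1\})$ is stable, and $L\le\kappa e^{\lambda(k-1)}$. The bound follows from $\kappa\le\sqrt L$. ∎

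By Lemma 1, the conclusion in turn implies $C\le(8\rho)^{20}C^*+2(\rho+\sigma)$ for Nash-routings of games of size at most $L$. So the hypothesis and the conclusion are equivalent up to polynomial losses. We now show that a single rate serves all sizes.

**Theorem 3.** *Let $g$ be shift-invariant.*

*(a) $PoA_g(n)$ is poly-log if and only if $g$ is $\kappa(n)$-exponential with $\kappa(n)$ poly-log.*

*(b) All Nash-routings of games of size at most $n$ satisfy $C=O(C^*+\log n)$ if and only if $g$ is $O(1)$-exponential.*

*For congestion-valued $g$, these conditions hold exactly when some $\lambda>0$ satisfies $|g-S_\lambda|=O(\log\log n)$, respectively $O(1)$, on profiles of size at most $n$.*

*Proof.* The "if" directions follow from Lemma 2.

For the converse, let $L_j=2^{2^j}$. For a suitable constant $c$ and all large $j$, Theorem 2 applies to $L_j$. In case (a) we use $(\rho,\sigma)=(2^{cj},0)$, and in case (b) we use $(\rho,\sigma)=(c,c2^j)$. Let $\lambda_j$ and $\kappa_j$ be the resulting rate and factor. Then $\lambda_j\ge2^{-O(j)}$. Also $\ln\kappa_j$ is $\Theta(j)$ in case (a) and constant in case (b).

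We compare consecutive rates. Let $\mu,\nu$ be $\lambda_j,\lambda_{j+1}$ in either order, and put $L=L_j$ and $\kappa=\kappa_{j+1}$. Both rates satisfy the conclusion of Theorem 2, with factor $\kappa$, on stable pairs of size at most $L$. The pair $(\{1\},\{0\})$ shows that $e^\mu\le\kappa$.

Let $v$ be the least integer with $e^{\mu v}>\kappa L$. Then $e^{\mu v}\le\kappa^2L$ and $v\le2^{O(j)}\le L$. The pair $(\{v\},0^L)$ violates the conclusion for $\mu$, so it is not stable. Hence $(1^L,\{v\})$ is stable, and the conclusion for $\nu$ gives $L\le\kappa e^{\nu v}$. Therefore
$$\frac\nu\mu\ge\frac{\ln L-\ln\kappa}{\ln L+2\ln\kappa}.$$

Using both orders, we obtain $|\ln(\lambda_{j+1}/\lambda_j)|=O(2^{-j}\ln\kappa_j)$. These errors are summable. So $\lambda_j$ converges to some $\lambda\in(0,\infty)$, and
$$\Big|\frac1{\lambda_j}-\frac1\lambda\Big|\ln L_j=O(\ln\kappa_j).$$
By (1), $|S_{\lambda_j}-S_\lambda|=O(\ln\kappa_j)$ on profiles of size at most $L_j$.

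Given $n$, take the least admissible $j$ with $L_j\ge n$, so that $j=O(\log\log n)$. If $A,B$ have size at most $n$ and $g(A)\le g(B)$, then $(A,B)$ is stable. Hence $S_\lambda(A)\le S_\lambda(B)+O(\ln\kappa_j)$, which proves (a) and (b). For congestion-valued $g$, inequality (8) gives $|g-S_\lambda|=O(\ln\kappa_j)$ in the same way. ∎

## 5 Price of Anarchy for Noise, Norms and Mixed Strategies

For a congestion-valued rule let $a(r)=g(1^r)-1$. Suppose that Theorem 2 applies, that $L$ is a square, and that $\varepsilon=\ln\kappa/\ln L<1/2$. Applying (8) to $1^L$ and $1^{\sqrt L}$ gives
$$a(\sqrt L)>0,\qquad\frac{1-\varepsilon}{1/2+\varepsilon}\le\frac{a(L)}{a(\sqrt L)}\le\frac{1+\varepsilon}{1/2-\varepsilon}.\tag{9}$$

### 5.1 Random Background Traffic

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with $\mathbb E|\xi|<\infty$. Players who choose their paths before seeing the noise, and who minimize their expected bottleneck, use the congestion-valued rule
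$$g_\xi(\{x_1,\dots,x_r\})=\mathbb E\max_i(x_i+\xi_i)-\mathbb E\xi.$$
For the Gumbel law $\Pr[\xi\le t]=\exp(-2^{-t})$, this maximum is distributed as $\xi+\log_2\sum_i2^{x_i}$. So the cost $C'_p$ of [1] is the ordinary bottleneck cost under Gumbel noise.

**Theorem 4.** *Let $Q(t)=\Pr[\xi>t]$.*

*(a) $PoA_{g_\xi}(n)$ is poly-log if and only if $Q(t)=e^{-\lambda t+O(\log t)}$ as $t\to\infty$, for some $\lambda>0$.*

*(b) All Nash-routings satisfy $C=O(C^*+\log n)$ if and only if $Q(t)=e^{-\lambda t+O(1)}$ as $t\to\infty$, for some $\lambda>0$.*

*(c) For bounded, Gaussian, or integrable Pareto noise, $PoA_{g_\xi}(n)=n^{\Omega(1)}$.*

*Proof.* Let $\omega(n)=\log\log n$ in case (a) and $\omega(n)=1$ in case (b). By Theorem 3, it suffices to show that the tail condition is equivalent to $|g_\xi-S_\lambda|=O(\omega(n))$ on profiles of size at most $n$.

*From the approximation to the tail.* Let $M_n=\max(\xi_1,\dots,\xi_n)$, and let $M_n'$ be an independent copy. The profile $1^n$ gives $\mathbb EM_n=\lambda^{-1}\ln n+O(\omega(n))$. Therefore
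$$\mathbb E|M_n-\mathbb EM_n|\le\mathbb E|M_n-M_n'|=2(\mathbb EM_{2n}-\mathbb EM_n)=O(\omega(n)).$$
Put $t_\pm=\lambda^{-1}\ln n\pm c\,\omega(n)$. For a large constant $c$, Markov's inequality gives $\Pr[t_-<M_n\le t_+]\ge1/2$. It follows that $nQ(t_-)\ge1/2$ and $e^{-nQ(t_+)}\ge1/2$.

Now let $t$ be large, and let $c'$ be a large constant. In case (a), the choice $n=\lceil e^{\lambda t}t^{c'}\rceil$ gives $t_-\ge t$, so $Q(t)\ge1/(2n)$. The choice $n=\lfloor e^{\lambda t}t^{-c'}\rfloor$ gives $t_+\le t$, so $Q(t)\le1/n$. In case (b), replace $t^{\pm c'}$ by $e^{\pm c'}$.

*From the tail to the approximation.* For all $t\ge0$ we have
$$1/h(t)\le e^{\lambda t}Q(t)\le h(t),\qquad h(t)=c_1(1+t)^{c_2},$$
where $c_1\ge2$ and $c_2\ge0$ are constants, and $c_2=0$ in case (b).

Let $|A|\le n$, and shift so that $\max A=0$. Put
$$t_0=S_\lambda(A),\qquad T=\lambda^{-1}\ln(2n),\qquad h_0=h(2T),\qquad M=\max_i(x_i+\xi_i).$$
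Then $0\le t_0\le T$ and $\ln h_0=O(\omega(n))$.

For the upper bound, raise all entries below $-T$ to $-T$. This at most doubles $\Phi_\lambda(A)$. A union bound gives
$$\Pr[M>t_0+s]\le2h_0(1+s)^{c_2}e^{-\lambda s}\qquad(s\ge0).$$
Integrating the smaller of this bound and $1$ yields $\mathbb EM\le t_0+O(\ln h_0)$.

For the lower bound, delete all entries below $-T$. This at most halves $\Phi_\lambda(A)$. By independence,
$$\Pr[M\le t]\le\exp\!\big(-e^{\lambda(t_0-t)}/(2h_0)\big)\qquad(0\le t\le t_0).$$
Moreover, $M$ is at least the noise on an entry equal to $0$. Hence
$$\mathbb EM\ge t_0-\int_0^{t_0}\Pr[M\le t]\,dt-\mathbb E|\xi|\ge t_0-O(\ln h_0).$$
This proves (a) and (b).

*Part (c).* For bounded noise, $a(r)$ converges. For Gaussian noise it is asymptotic to a multiple of $\sqrt{\ln r}$. For Pareto noise it grows as a power of $r$. So either $a\equiv0$, or $a(L)/a(\sqrt L)$ tends to $1$, $\sqrt2$ or $\infty$.

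If $PoA_{g_\xi}(L^{25})\le L^\delta$, then (9) holds with $\varepsilon=20\delta+o(1)$. For a small fixed $\delta$, this is impossible for every large square $L$. Since $PoA_{g_\xi}$ is nondecreasing, (c) follows. ∎

By Lemma 2(b), the upper bounds in (a) and (b) also hold for routings in which no player can gain more than $O(\omega(n))$. With a suitable constant, such routings exist in every game.

### 5.2 Homogeneous Rules

**Theorem 5.** *There is an absolute constant $c>0$ such that every homogeneous rule has $PoA_g(n)\ge n^{c/\ln\ln n}$ for infinitely many $n$. Some homogeneous rule has $PoA_g(n)=n^{O(1/\ln\ln n)}$.*

*Proof.* Let $c=10^{-5}$, and suppose that $PoA_g(n)\le n^{c/\ln\ln n}$ for all large $n$. For large $j$ put
$$L=L_j=2^{2^j},\qquad n=L^7,\qquad\beta_0=8\,PoA_g(L^{57}).$$
By Theorem 1 there is an $(n,n,\beta_0)$-certificate $f$.

We pass to a logarithmic scale. Let $b=1+1/n$ and $R=\lfloor\log_bn\rfloor\ge10L$. For a multiset $D$ of integers, and for integers $d\in[-R,0]$, define
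$$H(D)=\log_bg(b^D),\qquad\phi(d)=f(\lfloor nb^d\rfloor).$$
Operations on multisets are entrywise. Then $H(D+1)=H(D)+1$ and $H(\{0\})=0$. Also $\phi(0)=1$ and $\phi(-R)=f(1)\le1/n$.

Suppose $H(D)\le H(D'+1)$, where $D$ and $D'$ have at most $L^3$ entries each, all in $[-R,0]$. Since $nb^{d+1}\le nb^d+1$ for $d\le0$, the pair $(\lfloor nb^D\rfloor,\lceil nb^{D'}\rceil)$ is stable. By (2) and (3),
$$\phi(D)\le\beta_0^2\,\phi(D')+\frac{\beta_0L^3+1}{n}\le\beta_0^2\,\phi(D')+L^{-3}.$$

So Lemma 3(ii) applies with $\beta=\beta_0^2$ and $\kappa=\beta_0^{40}$. Applied to $0^r$, it gives a number $\theta>0$ such that
$$|\theta\ln g(1^r)-\ln r|\le\varepsilon\ln L\quad(r\le L),\qquad\varepsilon=\frac{\ln\kappa}{\ln L}\le\frac{3300c}j.$$

Let $\alpha_j=\ln g(1^{L_j})/\ln L_j$. Taking $r=L$ and $r=\sqrt L$ shows that $\alpha_{j-1}>0$ and
$$\frac{\alpha_j}{\alpha_{j-1}}\ge\frac{1-\varepsilon}{1+2\varepsilon}\ge1-\frac1{10j}.$$
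Thus $\alpha_j=\Omega(j^{-1/10})$. The $(k,L)$-fan with $k=\min(L,\lfloor L^{\alpha_j}\rfloor)$ now gives
$$\ln PoA_g(L^2+1)=\Omega(j^{-1/10}\ln L).$$
Our assumption bounds the left side by $O(j^{-1}\ln L)$, a contradiction.

For the upper bound, let $g(A)=\|A\|_{p(|A|)}$, where $p(r)=\ln\ln\max(r,e^e)$. Let $P=p(n)$ for large $n$. For $|A|=r\le n$ and $p=p(r)$,
$$\|A\|_P^P\le g(A)^P\le r^{(P-p)/p}\|A\|_P^P.$$
With $d=P-p$, we have
$$\frac{P-p}{p}\ln r\le\frac{e^pd}{p}\le\frac{e^P}{P}\,d(1+d)e^{-d}\le\frac{\ln n}P.$$
So in a Nash-routing each player satisfies $\|A_i\|_P^P\le n^{1/P}\|B_i+1\|_P^P$. Summing over the players,
$$\sum_eC_e^{P+1}\le n^{1/P}2^PC^*\Big(n+\sum_eC_e^P\Big).$$
Let $X=(\sum_eC_e^{P+1})^{1/(P+1)}\ge C$. Hölder's inequality gives $\sum_eC_e^P\le n^{1/P}X^P$. Hence either $X\le n^{1/P}$, or $X\le2^{P+1}n^{2/P}C^*$. ∎

The lower bound concerns one rule used at all sizes. It does not apply to a designer who is told $n$ and then chooses the norm.

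### 5.3 Mixed Equilibria

In a mixed equilibrium the players randomize independently and minimize their expected costs. Let $PoA_g^{\rm mix}(n)$ be the supremum of $\mathbb EC/C^*$ over such equilibria in games of size at most $n$.

**Theorem 6.** *There is an absolute constant $c>0$ such that every congestion-valued rule has $PoA^{\rm mix}_g(n)\ge n^c$ for all large $n$.*

*Proof.* Let $L$ be a large square and $\rho=L^{1/1000}$. It suffices to refute $PoA^{\rm mix}_g(L^{26})\le\rho$, so assume that this holds. Theorem 2 with $\sigma=0$ gives, for profiles of size at most $L$,
$$|g(A)-\max A|\le\frac{\ln L+\ln\kappa}{\lambda}\le3\rho.\tag{10}$$

We use randomizing players to create nearly Gaussian noise. Let $s=\lfloor L^{1/4}\rfloor$, and let $Z_1,Z_2,\dots$ be independent $\mathrm{Bin}(s,1/2)$ variables. Define the congestion-valued rule
$$\tilde g(\{x_1,\dots,x_r\})=\mathbb E\,g(\{x_1+Z_1,\dots,x_r+Z_r\})-s/2.$$

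Take any Nash-routing for $\tilde g$ in a game of size at most $L^{25}$. Give every edge a parallel twin, and give every player a twin who acts in the same way on the twin edges. For each pair of twin edges, add $s$ players whose only strategies are these two edges. Let each of them choose uniformly at random.

The added players are indifferent by symmetry. Every other player faces expected cost $\tilde g+s/2$ on each of its paths. So we have a mixed equilibrium for $g$ in a game of size at most $L^{26}$. Its congestion is at least $C$, and the new optimum is at most $C^*+s$. Therefore $C\le\rho C^*+\rho s$.

Theorem 2 thus applies to $\tilde g$ with $\sigma=\rho s\le\sqrt L$. Writing $\tilde a(r)=\tilde g(1^r)-1$, inequality (9) with $\varepsilon=0.02+o(1)$ gives
$$\tilde a(L)/\tilde a(\sqrt L)>1.8.$$

On the other hand, for $r\in\{\sqrt L,L\}$,
$$\mathbb E\max_{i\le r}Z_i-s/2=(1+o(1))\sqrt{(s/2)\ln r}.$$
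The upper estimate is the usual subgaussian bound on a maximum. The lower estimate follows from $\mathbb E|Z_1-s/2|\le\sqrt s$ and the binomial tail estimate
$$\Pr[Z_1>s/2+z\sqrt s/2]=e^{-(1+o(1))z^2/2},$$
which holds when $z\to\infty$ and $z=o(s^{1/6})$ [20, Ch. VII].

By (10), $\tilde a(r)$ differs from $\mathbb E\max_{i\le r}Z_i-s/2$ by at most $3\rho=o(\sqrt s)$. Hence $\tilde a(L)/\tilde a(\sqrt L)=\sqrt2+o(1)$, a contradiction. ∎

## 6 Conclusions

Among shift-invariant rules, the exponential costs of Kannan and Busch are the only ones with poly-log pure price of anarchy, up to the choice of base and a poly-log factor.

Closeness to the bottleneck cost does not explain their efficiency. Consider the rule $g(A)=\max A+\log_2|A|$. It stays within a logarithm of the bottleneck, and it equals $C'_p$ on every uniformly congested path. Suppose that $PoA_g(L^{25})\le L^{1/100}$ for a large $L$. Applied to $1^L$, inequality (8) gives $\lambda\log_2L\ge(0.8-o(1))\ln L$. Applied to $\{L\}\cup1^{L-1}$, it then gives $\lambda\log_2L\le(0.2+o(1))\ln L$. These bounds conflict, so this rule has polynomial price of anarchy.

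We have not optimized the exponents, and the true exponent for Gaussian noise remains open. Our lower bounds use prescribed strategy sets. It would be interesting to know whether the same characterization holds when every path from a player's source to its destination is available.
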